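# A Square-Root Bottleneck for Small Convex Relaxations of Basis Pursuit on Highly Redundant Tight Frames of Near-Optimal Coherence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deterministic incoherent unit norm tight frames (IUNTFs) can have exponentially more columns than rows. Basis pursuit (BP) has a variable for every column, so it is natural to replace it by a smaller convex program. We prove, with no complexity assumption, that a small replacement loses most of the power of BP. The programs we consider minimize the gauge of a convex set that contains the signed columns and has a small linear or semidefinite description.**

**Take any family of real $m\times M$ unit norm tight frames with superpolynomial $M$ and coherence $m^{-1/2+o(1)}$. BP is known to recover most signals of sparsity $m^{1-o(1)}$. We show that, for every relaxation of polynomial size and every $m^{1/2+o(1)}\le t\le m$, a $t$-sparse signal with random support and signs is optimal with probability at most $2e^{-t/8}$.**

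**For general coherence $\mu$ and sufficient redundancy, the barrier is $m\mu$ times logarithmic factors. For linear programs and $M\ge m^2$, it holds at every size up to a constant times $\mu M/m$. The results apply to the exponentially redundant frames obtained from finite fields. On these frames, our bound on the optimal value is attained up to logarithmic factors.**

***Index Terms*—** Unit norm tight frame, coherence, basis pursuit, square-root bottleneck, semidefinite extended formulation.

## I. Introduction

An $m\times M$ matrix $\Phi$ with unit norm columns is a unit norm tight frame (UNTF) if $\Phi\Phi^T=\frac Mm I$. Its coherence $\mu$ is the largest modulus of an inner product between two distinct columns. Worst-case arguments based on coherence guarantee recovery by basis pursuit (BP) only up to sparsity $O(1/\mu)$, which is $O(\sqrt m)$ when $M\ge 2m$. This limit is called the square-root bottleneck. Signals with random support and signs escape it [1]–[4]. In particular, if a UNTF has coherence at most a small multiple of $1/\log M$, then BP recovers most signals with up to a constant times $m/\log M$ nonzero entries [3].

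Since $M$ enters only through its logarithm, it is attractive to make the redundancy $M/m$ very large. Sasmal and Murthy [1] do so by applying the embedding operation of [6] to the binary matrices of DeVore [5]. They obtain sparse, explicit IUNTFs with a number of columns exponential in $m^{1/4}$. On these frames, however, BP is a linear program of exponential size.

This need not be fatal. The columns have a short algebraic description, and a large dictionary can have a small convex formulation, as the nuclear norm of matrices shows. When an exact formulation is unavailable, one can relax the convex hull of the dictionary [7], [8]. Chandrasekaran *et al.* [7] ask how the resulting loss in recovery can be quantified systematically. Our objective is to answer this question for IUNTFs: *can a small convex program break the square-root bottleneck on a highly redundant IUNTF?*

Lower bounds on the size of convex formulations rest on the factorization theorems of [9]–[11]. Lee, Raghavendra and Steurer [13] proved the first superpolynomial semidefinite bounds for explicit polytopes by approximating a factorization with squares of low degree. Exponential bounds were obtained recently in [14]–[16], and the noise operator that we use also appears in [14], [15]. To our knowledge, none of these works gives a recovery threshold, or a bound whose hypothesis is incoherence.

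Our contributions are as follows. All frames are real, and a relaxation is called *tight* when the true signal is one of its optimal solutions (Definition 4).

1) For UNTFs of sufficient redundancy, we bound the optimal value of every semidefinite relaxation in terms of its size and the coherence (Theorem 1). If the redundancy is superpolynomial and the coherence is $m^{-1/2+o(1)}$, tightness at polynomial size is lost by sparsity $m^{1/2+o(1)}$, while BP works up to $m^{1-o(1)}$ (Corollary 2).
2) For linear relaxations, we obtain a barrier at $O(m\mu\log M)$ that persists almost up to the size of BP itself (Theorem 2 and Corollary 1).
3) We apply the results to the finite field frames of [1] and to their constituent binary matrices. For the frames, no sufficiently small relaxation improves on the $\ell_1$ norm of the measurements by more than logarithmic factors in expected value (Theorem 3). We also treat frames of rank one tensors (Theorem 4).

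Table I summarizes the thresholds. The results concern convex relaxations only, and do not exclude other kinds of decoders.

TABLE I. SPARSITY BEYOND WHICH TIGHTNESS HAS PROBABILITY AT MOST $2e^{-t/8}$.
HERE, $R$ IS THE SIZE, $k=\lceil\log(R+1)\rceil$, $t\le m/2$ AND $M\ge m^2$.

| Frame | Relaxation | Threshold | Section |
|---|---|---|---|
| UNTF of coherence $\le\mu$ | linear, $R+1\le\frac{\mu M}{16m}$ | $64\,m\mu\log M$ | II |
| UNTF of coherence $\le\mu$ | semidefinite, $\mu^{2k}M\ge m$ | $C\,m\mu k^2\log(e/\mu)$ | II |
| UNTF, $\mu=m^{-1/2+o(1)}$, $M=m^{\omega(1)}$ | semidefinite, $R=m^{O(1)}$ | $m^{1/2+o(1)}$ | II |
| $p^2\times p^{r+2}$ finite field frame | semidefinite, $2k<r$ | $C\sqrt m\,k^3\log^2m$ | IV-A |

Section II sets up the model and states the main theorems. Section III presents the tools, and Section IV treats specific constructions. Sections V and VI discuss the results, and the proofs are collected in the Appendix. Logarithms are natural, and $C,c$ denote positive absolute constants.

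## II. Relaxations of Basis Pursuit for IUNTFs

In this section, we define relaxations and bound their value on random signals. Let $\phi_1,\dots,\phi_M$ be the columns of a UNTF $\Phi$, and let $\mathcal V$ be the list of the $2M$ signed columns $\pm\phi_j$. We write $\mathbb E_v$ for the average over $v\in\mathcal V$. Thus,
$$\mathbb E_v\,v=0,\qquad \mathbb E_v\,vv^T=I/m. \tag{1}$$

We need only a weak form of incoherence.

*Definition 1:* For $0<\mu<1$, the frame is $(\mu,\epsilon)$-*incoherent* if, for every $j$, at most $\epsilon M$ indices $i$ (including $i=j$) satisfy $|\langle\phi_i,\phi_j\rangle|>\mu$.

A frame of coherence at most $\mu$ is $(\mu,1/M)$-incoherent.

*Definition 2:* (Signal model $S_t$ [1], [4]) The support of $x\in\mathbb R^M$ is a uniformly random set of size $t$. Given the support, the signs are independent and uniform. The nonzero magnitudes are arbitrary.

*Definition 3:* A *relaxation of size $R\ge1$* is a set $K\supseteq\mathcal V$ of the form
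$$K=\{\pi(\omega):\ \mathcal L(\omega)\succeq0\}.$$
Here, $\omega$ ranges over a real affine space of any finite dimension, $\pi$ is an affine map into $\mathbb R^m$, and $\mathcal L$ is an affine map into the symmetric $R\times R$ matrices. The relaxation is *linear* if $\mathcal L$ is diagonal.

The set $K$ may depend on $\Phi$ and $t$ in any way. Given $y=\Phi x$, the associated decoder computes the gauge
$$\|y\|_K=\inf\{\lambda>0:\ y\in\lambda K\}.$$
For $K=\mathrm{conv}\,\mathcal V$, this equals $\min\{\|x'\|_1:\Phi x'=y\}$, which is BP. For every relaxation, the true signal supplies a feasible solution of cost $\|x\|_1$.

*Definition 4:* The relaxation $K$ is *tight at $x$* if $\|\Phi x\|_K=\|x\|_1$.

Tightness is necessary for the solution supplied by $x$ to be optimal. To study it, let $\xi=(\xi_1,\dots,\xi_t)$ be uniform on $\mathcal V^t$, and put
$$Y_t=\xi_1+\dots+\xi_t .$$
We always have $\|Y_t\|_K\le t$. The following lemma reduces the problem to estimating a mean.

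*Lemma 1:* Let $M\ge m^2$ and $t\le m$. If $\mathbb E\|Y_t\|_K\le t/2$, then $K$ is tight at a signal from $S_t$ with probability at most $2e^{-t/8}$.

*Proof:* See Sec. VII-B1. ∎

We now state our main result.

*Theorem 1:* Let $\Phi$ be a real $(\mu,\epsilon)$-incoherent UNTF, and let $k\ge1$ be an integer with $\epsilon\le\mu^{2k}/m$. For every relaxation $K$ of size $R$ and every $1\le t\le m$,
$$\mathbb E\|Y_t\|_K\le C\,k\,R^{2/k}\sqrt{m\mu t\log(e/\mu)} .$$

*Proof:* See Sec. VII-B6. ∎

For linear relaxations, a simpler argument covers much larger sizes.

*Theorem 2:* Let $\Phi$ be a real $(\mu,\epsilon)$-incoherent UNTF, let $K$ be a linear relaxation of size $R$, and put $L=\log(2R+2)$. For every $t\ge1$,
$$\mathbb E\|Y_t\|_K\le 2\sqrt{m\mu tL}+m\mu L+\frac{2(R+1)m\epsilon}{\mu}\,t .$$

*Proof:* See Sec. VII-B7. ∎

*Corollary 1:* Let $\Phi$ be a real UNTF of coherence at most $\mu\in(0,1)$, with $M\ge m^2$, and let $t\le m$. A relaxation $K$ of size $R$ is tight at a signal from $S_t$ with probability at most $2e^{-t/8}$ in each of the following cases:

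1) $K$ is linear, $R+1\le\mu M/(16m)$, and $t\ge64\,m\mu\log M$.
2) $k=\lceil\log(R+1)\rceil$ satisfies $\mu^{2k}M\ge m$, and $t\ge Cm\mu k^2\log(e/\mu)$.

*Proof:* Take $\epsilon=1/M$. In the first case, $L\le\log M$, and Theorem 2 gives the bound $t/4+t/64+t/8$. In the second case, $R^{2/k}\le e^2$, and Theorem 1 gives the bound $t/2$. Now apply Lemma 1. ∎

*Corollary 2:* Consider a sequence of real UNTFs with $m\to\infty$, $M=m^{\omega(1)}$ and coherence at most $m^{-1/2+o(1)}$, together with relaxations of size $m^{O(1)}$. There are $t_0=m^{1/2+o(1)}$ and $t_1=m^{1-o(1)}$ such that, for signals from $S_t$:

1) BP recovers the signal with probability $1-o(1)$ if $t\le t_1$.
2) The relaxation is tight with probability at most $2e^{-t/8}$ if $t_0\le t\le m$.

*Proof:* See Sec. VII-B8. ∎

The first assertion is a consequence of known results, and the second is new. In the next section, we describe the mechanism behind it.

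## III. From Relaxations to Sums of Squares

Suppose that $t$ is much larger than $m\mu$. We can then imitate the presence of a signed column $v$ in the signal by slightly favoring the other columns that are positively correlated with $v$. BP is not misled, because it can examine $v$ itself. We show that a small relaxation behaves like a test of low degree, which is misled.

### A. Factorization and Smoothing

For each $\xi$, choose a dual vector $w(\xi)$ with
$$\langle w(\xi),y\rangle\le1\ \text{ for all }y\in K,\qquad \langle w(\xi),Y_t\rangle=\|Y_t\|_K. \tag{2}$$
It exists by the Hahn–Banach theorem, since the gauge is finite and sublinear. As $\pm v\in K$, we have $|\langle w(\xi),v\rangle|\le1$ on $\mathcal V$. Put $N=R+1$. The next lemma combines the factorization theorem [9]–[11] with a rescaling in the spirit of [12].

*Lemma 2:* There are positive semidefinite $N\times N$ matrices $A(\xi)$ and $B(v)$ such that
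$$1-\langle w(\xi),v\rangle=\operatorname{tr}\big(A(\xi)B(v)\big),\qquad A(\xi)\preceq2I,\qquad \operatorname{tr}B(v)\le N .$$
If $K$ is linear, the left side is also a sum of $N$ products $a_l(\xi)b_l(v)$ of nonnegative functions.

*Proof:* See Sec. VII-B2. ∎

Let $H=L^2(\mathcal V)=\mathbb R\mathbf 1\oplus H_0$, where $H_0$ consists of the functions of mean zero. Every function $G$ on $\mathcal V^t$ has an orthogonal (Hoeffding) decomposition $G=\sum_{U\subseteq\{1,\dots,t\}}G_U$ with $G_U\in H_0^{\otimes U}$. Operators act entrywise on matrix-valued functions, and $\|G\|^2=\mathbb E\|G(\xi)\|_F^2$.

Fix an integer $n\ge1$. The noise operator $\mathcal T$ averages over resampling each coordinate independently with probability $1-e^{-1/n}$. Thus $(\mathcal TG)_U=e^{-|U|/n}G_U$.

The next lemma writes a smoothed matrix function as a sum of smoothed squares, with an exponentially small remainder. It plays the role of the approximation step in [13]–[15], and we claim no priority for it.

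*Lemma 3:* Let $0\preceq A_0\preceq2I$ on $\mathcal V^t$, and put $s_j=2\cdot4^{-j}$. Define $F_j=\mathcal TA_{j-1}$ and $A_j=F_j-F_j^2/s_{j-1}$. Then $0\preceq A_j\preceq s_jI$, and
$$\mathcal T^nA_0=A_n+\sum_{j=1}^n\frac{\mathcal T^{\,n-j}(F_j^2)}{s_{j-1}} .$$

*Proof:* See Sec. VII-B3. ∎

### B. Imitating a Column

For the rest of this section, assume the hypotheses of Theorem 1. Put $\kappa=m\mu/t$, and for $v,v'\in\mathcal V$ define
$$h_v(v')=\frac mt\,\langle v,v'\rangle\,\mathbf 1\{|\langle v,v'\rangle|\le\mu\}.$$
If each $\xi_i$ is given the density $1+\theta h_v$, the mean of $Y_t$ moves by approximately $\theta v$, although $v$ itself becomes no more likely.

*Lemma 4:* With inner products of functions taken in $H$, the following hold:

1) $h_v\in H_0$, $h_{-v}=-h_v$, $|h_v|\le\kappa$, and $t\|h_v\|^2\le\kappa/\mu$.
2) $\mathbb E_{v'}|t\langle h_v,h_{v'}\rangle|^b\le2(3\kappa)^b$ for all integers $0\le b\le2k$.
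3) If $|\langle w,\cdot\rangle|\le1$ on $\mathcal V$, then $\big|t\,\mathbb E_v[h_v(v')\langle w,v\rangle]-\langle w,v'\rangle\big|\le m\epsilon$ for all $v'\in\mathcal V$.

*Proof:* See Sec. VII-B4. ∎

As in pseudo-calibration [17], we truncate the likelihood ratio $\prod_i(1+\theta h_v(\xi_i))$. Define
$$D_{v,\theta}(\xi)=\sum_{|Z|\le2k}\theta^{|Z|}\prod_{i\in Z}h_v(\xi_i),\qquad \Lambda_{v,\theta}(G)=\mathbb E_\xi[D_{v,\theta}\,G].$$
The products in this sum lie in distinct Hoeffding components. Hence $\mathbb E_\xi D_{v,\theta}=1$, and
$$\Lambda_{v,\theta}(\mathcal TG)=\Lambda_{v,e^{-1/n}\theta}(G). \tag{3}$$
If $\theta^2\kappa\le1$, the first part of Lemma 4 also gives
$$\|D_{v,\theta}\|^2\le\sum_{b\le2k}\frac{(\theta^2\kappa/\mu)^b}{b!}\le e\mu^{-2k}. \tag{4}$$

The key estimate is that, on average over $v$, these functionals are almost nonnegative on squares of smoothed functions. This holds even when $\theta$ is much larger than one.

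*Lemma 5:* Let $A$ be a function from $\mathcal V^t$ to the symmetric $N\times N$ matrices, let $F=\mathcal TA$, and let $0\preceq B(v)\preceq NI$. Suppose that $0<\lambda\le1$ and
$$|\theta|\le\lambda\min\Big\{\frac1{4\kappa n},\ \sqrt{\frac{k}{3\kappa n}}\Big\}. \tag{5}$$
Then
$$\mathbb E_v\,\Lambda_{v,\theta}\big(\operatorname{tr}(F^2B(v))\big)\ge-(140\lambda)^kN\|A\|^2 .$$

*Proof:* See Sec. VII-B5. ∎

Together, these lemmas show that the dual vector $w(\xi)$ can respond only weakly to an imitated column. Its first-order response turns out to be essentially $\mathbb E\|Y_t\|_K/t$, which gives Theorem 1.

## IV. Frames from Finite Fields and Tensor Products

### A. Frames and Binary Matrices from Finite Fields

Let $p$ be a prime power, let $1\le r<d\le p$, and fix a set $S\subseteq\mathbb F_p$ of size $d$. The rows are indexed by $(\alpha,\beta)\in S\times\mathbb F_p$, so $m=dp$. For each polynomial $f$ of degree at most $r$, let
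$$\psi_f(\alpha,\beta)=d^{-1/2}\,\mathbf 1\{f(\alpha)=\beta\}.$$
These are the columns of the normalized binary matrix $\Psi$ of [1], [5].

Let $T$ be a real orthogonal $d\times d$ matrix whose entries have modulus at most $\sqrt{2/d}$, such as the discrete cosine transform. The embedding operation gives the matrix $\Phi$ with the $dp^{r+1}$ columns
$$\phi_{f,l}(\alpha,\beta)=T(\alpha,l)\,\mathbf 1\{f(\alpha)=\beta\}.$$
It is a UNTF of coherence at most $2r/d$ [1]. Definitions 2–4 and Lemma 1 apply to $\Psi$ as well, on the span of its columns.

*Theorem 3:* Let $1\le t\le m/2$.

1) Let $K$ be a relaxation of size $R$ for either $\Phi$ or $\Psi$. If $k=\lceil\log(R+1)\rceil$ satisfies $2k<r$, then
$$\mathbb E\|Y_t\|_K\le Ck^{3/2}(\log p)\sqrt{pt}.$$
Consequently, tightness under $S_t$ has probability at most $2e^{-t/8}$ once $t\ge C'pk^3\log^2p$, for an absolute constant $C'$.
2) For $\Phi$, the linear relaxation $K_1=\{y:\|y\|_1\le\sqrt d\}$, of size $2m+1$, satisfies
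$$\mathbb E\|Y_t\|_{K_1}\ge\tfrac1{\sqrt5}\min\{t,\sqrt{pt}\}.$$

*Proof:* See Sec. VII-B9. ∎

For example, take $d=p$ and $r=\lceil\log^2p\rceil$. By Theorem 5 in the Appendix, BP on $\Phi$ recovers most signals of sparsity up to $cm/\log^3m$. Every relaxation of polynomial size fails beyond $O(\sqrt m\log^5m)$.

For $d=p$ and $r=\lfloor\sqrt p\rfloor$, which gives the exponential redundancy of [1], every relaxation of size $\exp(m^{o(1)})$ fails beyond $m^{1/2+o(1)}$.

### B. Frames of Rank One Tensors

Let $q\ge2$ and $m=q^3$. The vectors $u_1\otimes u_2\otimes u_3$, with $u_1,u_2,u_3\in\{\pm q^{-1/2}\}^q$, form a UNTF when listed with multiplicity.

*Theorem 4:* For every relaxation $K$ of this frame of size $R$, with $k=\lceil\log(R+1)\rceil$, and for $1\le t\le m$,
$$\mathbb E\|Y_t\|_K\le Ck^{7/4}(\log q)^{5/4}q^{3/4}\sqrt t .$$

*Proof:* See Sec. VII-B10. ∎

Thus, no relaxation of the tensor nuclear norm of polynomial size is tight, with constant probability, on random sums of $t$ such tensors when $q^{3/2}\operatorname{polylog}(q)\le t\le q^3$. For comparison, Kivva and Potechin [19] give a program of polynomial size that is exact up to $q^{3/2}/\operatorname{polylog}(q)$ terms, for random factors on the sphere.

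## V. Discussion

- *Sharpness.* In Theorem 3, take $r$ to be a large multiple of $\log p$, and put $\mu=2r/d$. Then $m\mu=2rp$, and the small linear relaxation $K_1$ attains the bound of Theorem 1 up to logarithmic factors. Varying $d$ gives such examples for $\mu$ ranging from about $m^{-1/2}\log m$ up to a constant. This statement concerns the optimal value. We do not claim that $K_1$ recovers signals exactly.

- *Linear programs.* BP is a linear relaxation of size $2M$. For coherence $\mu=m^{-1/2+o(1)}$ and $M\ge m^2$, Corollary 1 says that shrinking it by a factor of $16m/\mu$, or any larger factor, already brings back the square-root bottleneck, up to a factor $m^{o(1)}\log M$.

- *The nature of the failure.* Suppose that $\|y\|_K\le t/2$ for a sum $y$ of $t$ signed columns. For any $v\in\mathcal V$, we have $\|y-\frac t4v\|_K\le\frac{3t}4$. Hence the relaxation has a solution, no more costly than the true one, that puts weight $t/4$ on any prescribed column.

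- *Frame design.* The barrier $m\mu$ decreases with the coherence. In the setting of Corollary 1(2), a relaxation of polynomial size that is usually tight at sparsity $m/\operatorname{polylog}(m)$ requires $\mu\ge1/\operatorname{polylog}(m)$. For highly redundant frames, near-optimal coherence is therefore incompatible with tightness of small relaxations at nearly linear sparsity.

- *Scope.* Our model does not include greedy or algebraic decoders, such as that of [20]. It also excludes programs in which $y$ enters other than through the constraint $y\in\lambda K$, and procedures that round a solution of a relaxation that is not tight.

## VI. Conclusions

We showed that, for real UNTFs of sufficient redundancy, incoherence alone limits every small linear or semidefinite relaxation of BP. Tightness is lost at sparsity $m\mu$, up to logarithmic factors. When the coherence is nearly optimal and the redundancy is superpolynomial, this leaves a quadratic gap between BP and all its relaxations of polynomial size.

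Two questions remain. The first is whether an efficient decoder of another kind can close this gap on the finite field frames. The second is whether frames of larger coherence can combine exponential redundancy with a small relaxation that is exact at nearly linear sparsity.

## VII. Appendix

### A. Results from the Literature

The following two results are used only for comparisons with BP.

*Theorem 5:* (Established in the proof of [3, Theorem 1.3].) Let $\Phi$ be a real UNTF of coherence at most $c/\log M$, and let $x$ be drawn from $S_t$ with $t\le cm/\log M$ and support $I$. With probability $1-o(1)$ as $M\to\infty$, the matrix $\Phi_I$ has full column rank and
$$\|\Phi_{I^c}^T\Phi_I(\Phi_I^T\Phi_I)^{-1}\operatorname{sgn}(x_I)\|_\infty<1.$$
In that case, $x$ is the unique solution of BP.

*Theorem 6:* [21] If $M$ unit vectors in $\mathbb R^m$ have coherence at most $\mu$, with $M^{-1/2}\le\mu<1/2$, then $\log M\le Cm\mu^2\log(1/\mu)$.

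We also use three classical inequalities.

1) If a function of $t$ independent variables changes by at most $2$ when one variable is changed, it exceeds its mean by $s$ or more with probability at most $e^{-s^2/(2t)}$ [22].
2) Consider at most $N$ random variables, each a sum of independent centered terms bounded by $b$, with total variance at most $\sigma^2$. The expectation of their largest modulus is at most $\sqrt{2\sigma^2\log(2N)}+\frac b3\log(2N)$ [22].
3) (Bernstein) A real polynomial $u$ of degree at most $2k$ satisfies $|u'(0)|\le\frac{2k}{a}\max_{[-a,a]}|u|$.

### B. Proofs

*1) Proof of Lemma 1:* Suppose that $K$ is tight at $x$, and take a dual vector $w$ for $\Phi x$ as in (2). Then $\langle w,\operatorname{sgn}(x_j)\phi_j\rangle=1$ for every $j$ in the support. The same $w$ shows that $K$ is tight at $\operatorname{sgn}(x)$.

Changing one $\xi_i$ changes $\|Y_t\|_K$ by at most $2$. Hence $\mathbb P(\|Y_t\|_K=t)\le e^{-t/8}$. The $t$ column indices are distinct with probability at least $1-t^2/(2M)\ge1/2$. Conditionally on this event, $Y_t$ has the law of $\Phi\operatorname{sgn}(x)$, and the claim follows.

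*2) Proof of Lemma 2:* Choose a feasible $\omega_0$ that maximizes the rank of $\mathcal L(\omega_0)$, and let $E$ be its range. Every feasible $\mathcal L(\omega)$ has range in $E$, since otherwise the midpoint of $\omega$ and $\omega_0$ would have larger rank.

Restrict $\omega$ to the affine subspace on which the range of $\mathcal L(\omega)$ lies in $E$, and compress $\mathcal L$ to $E$. The description of $K$ is now strictly feasible. Semidefinite duality gives $A'(\xi)\succeq0$ and $\gamma(\xi)\ge0$ such that
$$1-\langle w(\xi),\pi(\omega)\rangle=\gamma(\xi)+\operatorname{tr}\big(A'(\xi)\mathcal L(\omega)\big)$$
identically in $\omega$. For each $v$, choose a feasible $\omega_v$ with $\pi(\omega_v)=v$. Put $A=A'\oplus\gamma$ and $B(v)=\mathcal L(\omega_v)\oplus1$. If $\mathcal L$ is diagonal, then $E$ is a coordinate subspace, and the diagonal entries give the functions $a_l,b_l$.

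To normalize, compress all matrices to the span of the ranges of the $B(v)$. Let $\bar B$ maximize the determinant on the convex hull of the $B(v)$. Then $\bar B\succ0$, and first-order optimality gives $\operatorname{tr}(\bar B^{-1}B(v))\le N$. Also $\operatorname{tr}(A\bar B)\le2$, because $\operatorname{tr}(AB(v))\le2$ for every $v$. Replace $A$ by $\bar B^{1/2}A\bar B^{1/2}$ and $B(v)$ by $\bar B^{-1/2}B(v)\bar B^{-1/2}$, and pad with zeros.

*3) Proof of Lemma 3:* Since $\mathcal T$ is an average, $0\preceq A_{j-1}\preceq s_{j-1}I$ implies $0\preceq F_j\preceq s_{j-1}I$. The function $z\mapsto z-z^2/s$ maps $[0,s]$ into $[0,s/4]$, so $0\preceq A_j\preceq s_jI$. Finally, apply $\mathcal T^{\,n-j}$ to the identity $\mathcal TA_{j-1}=A_j+F_j^2/s_{j-1}$ and sum over $j$.

*4) Proof of Lemma 4:* The first part follows from the definition and (1).

For the second part, put $g_v=(t/m)h_v$. By (1), the functions $\langle v,\cdot\rangle$ and $\langle v',\cdot\rangle$ have inner product $\langle v,v'\rangle/m$. They are bounded by $1$, and each is truncated on a set of measure at most $\epsilon$. Therefore,
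$$|\langle g_v,g_{v'}\rangle-\langle v,v'\rangle/m|\le2\epsilon\le2\mu/m .$$
If $|\langle v,v'\rangle|\le\mu$, it follows that $t|\langle h_v,h_{v'}\rangle|\le3\kappa$. The remaining $v'$ have measure at most $\epsilon$, and satisfy $t|\langle h_v,h_{v'}\rangle|\le\kappa/\mu$ by the Cauchy–Schwarz inequality. They contribute at most $\epsilon(\kappa/\mu)^b\le\kappa^b$.

For the third part, (1) gives $m\,\mathbb E_v[\langle v,v'\rangle\langle w,v\rangle]=\langle w,v'\rangle$. Truncation changes the left side by at most $m\epsilon$.

*5) Proof of Lemma 5:* We first factor the likelihood ratio, and then bound the Taylor coefficients of the factor.

*Step 1: An analytic square root.* Fix $v$, and write $h=h_v$. For $|z|\kappa<1$, define $J_z:H_0\to H$ and $L_z:H\to\mathbb R\oplus H$ by
$$J_zf=\sqrt{1+zh}\,\big(f-z\langle h,f\rangle\big),\qquad L_z(\gamma\mathbf 1+f)=\big(\gamma+z\langle h,f\rangle,\ J_zf\big),$$
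where $f\in H_0$. We complexify the spaces when $z$ is complex. These operators are analytic in $z$, and have real Taylor coefficients.

Let $z$ be real. Under the probability density $1+zh$, the function $\gamma\mathbf 1+f$ has mean $\gamma+z\langle h,f\rangle$ and variance $\|J_zf\|^2$. Hence $L_z^TL_z$ is multiplication by $1+zh$. Taking tensor powers, we get
$$\|L_z^{\otimes t}G\|^2=\mathbb E_\xi\Big[\|G(\xi)\|_F^2\prod_i(1+zh(\xi_i))\Big]$$
for every matrix-valued $G$.

Write $L_z^{\otimes t}=\sum_az^aQ_a$, where the $Q_a$ depend on $v$. Comparing the coefficients of degree at most $2k$ gives
$$\Lambda_{v,\theta}(\|G\|_F^2)=\Big\|\sum_{a\le k}\theta^aQ_aG\Big\|^2+2\sum_{\substack{a>k\\a+b\le2k}}\theta^{a+b}\langle Q_aG,Q_bG\rangle. \tag{6}$$
We apply this to $G=FB(v)^{1/2}$. Then $\|G\|_F^2=\operatorname{tr}(F^2B(v))$, and $\|Q_aG\|^2\le N\|Q_aF\|^2$.

*Step 2: Splitting the coefficients.* Let $\mathsf af=\langle h,f\rangle\mathbf 1$. Then $L_z=(1\oplus J_z)(I+z\mathsf a)$. Write
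$$(1\oplus J_z)^{\otimes t}=\sum_jz^j\Gamma_j,\qquad (I+z\mathsf a)^{\otimes t}=\sum_bz^b\mathsf a_b,$$
so that $Q_a=\sum_{b+j=a}\Gamma_j\mathsf a_b$.

Since $|h|\le\kappa$, we have $\|J_z\|\le(1+|z|\kappa)^{3/2}\le e^{2|z|\kappa}$. The operator $(1\oplus J_z)^{\otimes t}$ maps distinct Hoeffding components into orthogonal subspaces that do not depend on $z$. On the component indexed by $W$, its norm is at most $e^{2|z|\kappa|W|}$. Cauchy's estimate on the circle $|z|=1/(4\kappa n)$ therefore gives, for every function $G'$,
$$\|\Gamma_jG'\|^2\le(4\kappa n)^{2j}\sum_We^{|W|/n}\|G'_W\|^2. \tag{7}$$

*Step 3: Averaging over $v$.* Since $h_v$ has mean zero,
$$(\mathsf a_bF)_W=\sum_{|Z|=b,\ Z\cap W=\emptyset}\langle h_v^{\otimes Z},F_{W\cup Z}\rangle_Z ,$$
where the inner product integrates the coordinates in $Z$.

Fix $W$ and $b\le2k$. Consider the vectors $\eta_v=(h_v^{\otimes Z})_Z$ in $\bigoplus_ZH_0^{\otimes Z}$, with $Z$ ranging as above. They satisfy
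$$\langle\eta_v,\eta_{v'}\rangle=\binom{t-|W|}{b}\langle h_v,h_{v'}\rangle^b .$$
The operator $\mathbb E_v\,\eta_v\eta_v^T$ has the same norm as the matrix $(\langle\eta_v,\eta_{v'}\rangle/|\mathcal V|)_{v,v'}$. This norm is at most the largest absolute row sum, which is at most $2(3\kappa)^b/b!$ by Lemma 4. Applying this to each matrix entry and each value of $(\xi_i)_{i\in W}$, we obtain
$$\mathbb E_v\|(\mathsf a_bF)_W\|^2\le\frac{2(3\kappa)^b}{b!}\sum_Z\|F_{W\cup Z}\|^2 .$$

Each set $U$ arises as $W\cup Z$ in $\binom{|U|}b$ ways. Moreover, $F_U=e^{-|U|/n}A_U$ and $\binom{|U|}be^{-|U|/n}\le n^b$. It follows that
$$\mathbb E_v\sum_We^{|W|/n}\|(\mathsf a_bF)_W\|^2\le\frac{2(3\kappa)^b}{b!}\sum_U\binom{|U|}be^{-|U|/n}\|A_U\|^2\le\frac{2(3\kappa n)^b}{b!}\|A\|^2. \tag{8}$$

*Step 4: Conclusion.* Let $a\le2k$. By (5), (7), (8) and Minkowski's inequality,
$$|\theta|^a\big(\mathbb E_v\|Q_aF\|^2\big)^{1/2}\le\sqrt2\,\lambda^a\|A\|\sum_{b\le a}\sqrt{\frac{k^b}{b!}}\le\sqrt{2(2k+1)e^k}\,\lambda^a\|A\| .$$
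The first term in (6) is nonnegative. The last sum has at most $k^2$ terms, each with $a+b>k$. By the Cauchy–Schwarz inequality, the average of (6) over $v$ is at least
$$-4k^2(2k+1)e^k\lambda^kN\|A\|^2 .$$
The lemma follows from $4k^2(2k+1)\le12k^3\le48^k$ and $48e<140$.

*6) Proof of Theorem 1:* Put $\ell=\log(e/\mu)$ and $\rho=k\sqrt{\kappa\ell}$. We must prove that
$$\mathbb E\|Y_t\|_K/t\le CR^{2/k}\rho .$$
The left side is at most $1$. Since $t\le m$, we have $\rho\ge\sqrt\mu$. The claim is thus trivial if $\rho\ge1$ or $R>\mu^{-k}$, and we assume that neither holds.

Choose
$$n=\lceil\log(7N)+k\ell\rceil,\qquad \lambda=\frac{(6N^2)^{-1/k}}{140}.$$
Then $k\le n\le6k\ell$ and $4^n\ge7N\mu^{-k}$. Let $\Theta$ be the right side of (5). Since $n\ge k$, we have $\Theta^2\kappa\le1$.

Define
$$u(\theta)=\mathbb E_v\mathbb E_\xi\big[D_{v,\theta}(\xi)\,\langle w(\xi),v\rangle\big].$$
This is a polynomial of degree at most $2k$. It is odd, because $D_{-v,\theta}=D_{v,-\theta}$. Take $A$ and $B$ from Lemma 2. By (3),
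$$1-u(\theta/e)=\mathbb E_v\,\Lambda_{v,\theta}\big(\operatorname{tr}((\mathcal T^nA)B(v))\big).$$

Let $|\theta|\le\Theta$, and expand $\mathcal T^nA$ by Lemma 3 with $A_0=A$. Since $0\le\operatorname{tr}(A_nB(v))\le s_nN$, the bound (4) shows that the remainder contributes at least
$$-2\cdot4^{-n}N\sqrt e\,\mu^{-k}\ge-\tfrac12 .$$
For the $j$th square, (3) replaces $\theta$ by $e^{-(n-j)/n}\theta$, which still satisfies (5). We apply Lemma 5 to $A_{j-1}$, for which $\|A_{j-1}\|^2\le Ns_{j-1}^2$. Together, the squares contribute at least
$$-(140\lambda)^kN^2\sum_{j\ge1}s_{j-1}=-\tfrac16\cdot\tfrac83\ge-\tfrac12 .$$

Hence $u\le2$ on $[-\Theta/e,\Theta/e]$. Since $u$ is odd, $|u|\le2$ there. As in the classical proof of $K$-convexity estimates [18], we extract the linear term with Bernstein's inequality:
$$u'(0)\le\frac{4ek}{\Theta}=\frac{4ek}{\lambda}\max\Big\{4\kappa n,\sqrt{\frac{3\kappa n}{k}}\Big\}\le CR^{2/k}\max\{\rho^2,\rho\}=CR^{2/k}\rho .$$

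On the other hand, (2) and the third part of Lemma 4 give
$$u'(0)=\sum_{i=1}^t\mathbb E_\xi\mathbb E_v\big[h_v(\xi_i)\langle w(\xi),v\rangle\big]\ge\frac{\mathbb E\|Y_t\|_K}{t}-m\epsilon .$$
Since $m\epsilon\le\mu^2\le\rho$, the theorem follows.

*7) Proof of Theorem 2:* By Lemma 2,
$$1-\langle w(\xi),v\rangle=\sum_{l\le N}a_l(\xi)b_l(v).$$
Discard the terms with $b_l\equiv0$, and rescale so that $\mathbb E_vb_l(v)=1$. Put $\bar v_l=\mathbb E_v[b_l(v)v]$. Average the identity over $v$, first as it stands and then after multiplying by $v$. By (1), we obtain
$$\sum_la_l(\xi)=1,\qquad w(\xi)=-m\sum_la_l(\xi)\bar v_l .$$

Call $l$ *flat* if $\max_vb_l(v)\le\mu/\epsilon$. For such $l$ and any $v'\in\mathcal V$, incoherence gives
$$|\langle\bar v_l,v'\rangle|\le\mathbb E_v\big[b_l(v)|\langle v,v'\rangle|\big]\le2\mu .$$
Averaging this against $b_l(v')$ gives $\|\bar v_l\|_2^2\le2\mu$. Thus $\langle\bar v_l,Y_t\rangle$ is a sum of independent centered terms bounded by $2\mu$, with total variance at most $2\mu t/m$. Therefore,
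$$\mathbb E\max_{l\text{ flat}}|\langle\bar v_l,Y_t\rangle|\le2\sqrt{\mu tL/m}+\mu L .$$

If $l$ is not flat, then $a_l(\xi)\le2\epsilon/\mu$, because $a_lb_l\le2$. We also have $|\langle\bar v_l,Y_t\rangle|\le t$. Consequently,
$$\|Y_t\|_K=\langle w(\xi),Y_t\rangle\le m\max_{l\text{ flat}}|\langle\bar v_l,Y_t\rangle|+\frac{2Nm\epsilon t}{\mu},$$
where an empty maximum is zero. Taking expectations completes the proof.

*8) Proof of Corollary 2:* Let $\mu$ be the larger of the coherence and $m^{-1/2}$. Theorem 6 gives $\log M=m^{o(1)}$. Theorem 5 then gives the first assertion, with $t_1=cm/\log M$.

For the second assertion, choose $k\to\infty$ so slowly that $k\le\log m$ and $m^{k+1}\le M$. Then $1/M\le\mu^{2k}/m$ and $kR^{2/k}=m^{o(1)}$. Theorem 1 gives $\mathbb E\|Y_t\|_K\le m^{1/4+o(1)}\sqrt t$, uniformly in $t\le m$. Now apply Lemma 1.

*9) Proof of Theorem 3:* Put $s=\min\{r,\lceil(2k+2)\log_2p\rceil\}$ and $\mu=2s/d$. Note that $s\le Ck\log p$. If $\mu\ge1$, then $t\le2sp$ and the first bound is trivial. We therefore assume that $\mu<1$.

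Fix $f$, and let $f'$ be a uniformly random polynomial of degree at most $r$. We claim that $f$ and $f'$ agree at more than $s$ points of $S$ with probability at most $p^{-2k-2}$.

- If $s=r$, such agreement forces $f'=f$. This has probability $p^{-r-1}\le p^{-2k-2}$.
- If $s<r$, any $s+1$ values of $f'$ are independent and uniform. The probability is at most $\binom d{s+1}p^{-s-1}\le2^{-s}\le p^{-2k-2}$.

If $f$ and $f'$ agree at no more than $s$ points, then $|\langle\phi_{f,l},\phi_{f',l'}\rangle|\le\mu$. Hence $\Phi$ is $(\mu,p^{-2k-2})$-incoherent. Since $\mu\ge1/p$ and $m\le p^2$, Theorem 1 applies. It gives the stated bound, because $m\mu=2sp$, $R^{2/k}\le e^2$ and $\log(e/\mu)\le C\log p$.

For $\Psi$, let $\bar\psi$ be the average of the $\psi_f$, and put
$$\phi'_f=\frac{\psi_f-\bar\psi}{\sqrt{1-1/p}} .$$
Let $E$ be the space of vectors whose entries sum to zero for each fixed $\alpha$. It has dimension $d(p-1)\ge m/2$. The values of a random polynomial are pairwise independent, so the $\phi'_f$ form a UNTF in $E$. If $f$ and $f'$ agree at $j\le s$ points, then
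$$|\langle\phi'_f,\phi'_{f'}\rangle|=\frac{|j/d-1/p|}{1-1/p}\le\mu .$$
This frame is therefore also $(\mu,p^{-2k-2})$-incoherent.

Since $\pm(\psi_f-\bar\psi)\in2K$, the set $K'=3K\cap E$ is a relaxation of size $R$ for it. Write $Y_t=\sqrt{1-1/p}\,Y'_t+\sigma\bar\psi$, where $Y_t'$ is the corresponding sum for the new frame and $\sigma$ is the sum of the $t$ signs. Then
$$\|Y_t\|_K\le3\|Y'_t\|_{K'}+|\sigma|,\qquad \mathbb E|\sigma|\le\sqrt t ,$$
and Theorem 1 gives the bound. For both matrices, $r\ge3$ implies $M\ge m^2$, so Lemma 1 gives the assertion about tightness.

For the second part, each column of $\Phi$ is a unit vector with at most $d$ nonzero entries, and so lies in $K_1$. Each coordinate of $\xi_i$ is symmetric, has variance $1/m$, and has modulus at most $\sqrt{2/d}$. Thus each coordinate $\zeta$ of $Y_t$ satisfies
$$\mathbb E\zeta^2=\frac tm,\qquad \mathbb E\zeta^4\le\frac{3t^2}{m^2}+\frac{2t}{dm}.$$
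Hölder's inequality gives $\mathbb E|\zeta|\ge(\mathbb E\zeta^2)^{3/2}/(\mathbb E\zeta^4)^{1/2}$. Summing over the coordinates,
$$\mathbb E\|Y_t\|_{K_1}=\frac{\mathbb E\|Y_t\|_1}{\sqrt d}\ge t\sqrt{\frac{p}{3t+2p}}\ge\frac{\min\{t,\sqrt{pt}\}}{\sqrt5}.$$

*10) Proof of Theorem 4:* Put $s=(6k+12)\log q$ and $\mu=(s/q)^{3/2}$. If $\mu\ge1$, the bound is trivial, since $t\le m\mu$.

Otherwise, an inner product of two tensors can exceed $\mu$ in modulus only if one of its three factors exceeds $\sqrt{s/q}$. By Hoeffding's inequality, the frame is $(\mu,6e^{-s/2})$-incoherent. Moreover,
$$6e^{-s/2}=6q^{-3k-6}\le q^{-3k-3}\le\mu^{2k}/m .$$
Apply Theorem 1, with $m\mu=(qs)^{3/2}$ and $\log(e/\mu)\le C\log q$.
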